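# A SHORT PROOF OF PENG'S EXISTENCE THEOREM FOR SYSTEMS OF QUASI-VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We give a short proof of Peng's existence theorem for systems of generalised set-valued quasi-variational-like inequalities. The theorem concerns compact convex sets, upper semicontinuous data satisfying the partial $L$-$\eta$-condition, and constraint mappings with open lower sections. The operator spaces carry the topology of bounded convergence. Apart from general topology, the proof uses only the Knaster–Kuratowski–Mazurkiewicz lemma on one simplex. It needs no countability, metrisability or local convexity.

## 1. Introduction

Vector variational inequalities go back to Giannessi [**9**]. Ding and Tarafdar [**6**] treated set-valued variational-like versions, with an $L$-$\eta$-condition in place of monotonicity. Systems over product sets were studied by Pang [**13**] in the scalar case, by Ansari, Schaible and Yao [**3**] in the vector case, and by Allevi, Gnudi and Konnov [**1**] for set-valued operators. Peng [**15**, Theorem 3.1] proved an existence theorem for a system containing these models. His proof takes continuous selections on paracompact open sets, glues them to the constraint mappings, and applies Fan's fixed point theorem [**7**] to the product of the resulting mappings.

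The shortest other route known to us is to quote a maximal element theorem for a family of mappings, as in Deguire and Yuan [**5**] or Deguire, Tan and Yuan [**4**]. Such theorems are the usual tool in later work on systems, for which see [**2, 16**], and they already allow arbitrary index sets. They are closely related to Peleg's Knaster–Kuratowski–Mazurkiewicz (KKM) theorem for products of simplices [**14**]; see also Lassonde and Schenkel [**11**]. Quoting one of them, however, leaves the main step to be proved elsewhere. The standard direct argument for that step builds a self-map of a polytope, from a partition of unity or from improvement functions like those of Nash [**12**], and then analyses a fixed point.

The proof below rests on two observations. First, Peng's hypotheses force the constraint mappings to be constant. Second, one explicit map from a simplex into the product reduces the whole system to the classical KKM lemma. The map groups the barycentric coordinates by index and divides them all by the largest group total. No selection, partition of unity, auxiliary self-map or theorem on product mappings is needed.

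The statement of Lemma 2.2 is known, being a form of the product theorems just cited. Pulling closed sets back to a simplex is Fan's method [**8**], and the sets $U_i(y)$ in Section 3 are the lower sections of Peng's mappings $P_i$. Our contribution is the shorter argument given by the two observations. We know of no source for either, although both are elementary and may have been noticed before.

## 2. Problem statement and preliminaries

Let $I$ be a nonempty set. For $i\in I$, let $E_i$ and $Y_i$ be real Hausdorff topological vector spaces, and let $X_i\subset E_i$ be nonempty, compact and convex. Put $X=\prod_{i\in I}X_i$. The space $L(E_i,Y_i)$ of continuous linear operators carries the $\sigma$-topology, by which we mean the topology of uniform convergence on bounded subsets of $E_i$ (see Remark 3.2). We are given mappings
$$D_i:X\to 2^{X_i},\qquad T_i:X\to 2^{L(E_i,Y_i)},\qquad C_i:X\to 2^{Y_i},\qquad \eta_i:X_i\times X_i\to E_i,$$
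where each $C_i(x)$ is a convex cone with nonempty interior. Write
$$N_i(x)=-\operatorname{int}C_i(x),\qquad M_i(x)=Y_i\setminus N_i(x).$$
Thus $N_i(x)$ is open and convex. A *solution of the system* is a point $\bar x\in X$ such that, for every $i\in I$,
$$\bar x_i\in D_i(\bar x)\quad\text{and}\quad \forall y\in D_i(\bar x)\ \ \exists v\in T_i(\bar x):\ \langle v,\eta_i(y,\bar x_i)\rangle\notin N_i(\bar x).$$

**Definition 2.1.** ([**15**].) The mapping $T_i$ satisfies the *generalised partial $L$-$\eta_i$-condition* if, whenever $x\in X$ and $x_i=\sum_j\alpha_jy_j$ is a convex combination of finitely many points $y_j\in X_i$, some $v\in T_i(x)$ satisfies
$$\Big\langle v,\sum_j\alpha_j\eta_i(y_j,x_i)\Big\rangle\notin N_i(x).$$

**Definition 2.2.** A set-valued mapping $G$ is *upper semicontinuous* if $\{x:G(x)\subset W\}$ is open for each open set $W$. It has *open lower sections* if $G^{-1}(y)=\{x:y\in G(x)\}$ is open for each $y$.

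We write $\operatorname{Co}F$ for the convex hull of $F$, and $\Delta=\{\lambda\in\mathbb R^n:\lambda_k\geqslant0,\ \sum_k\lambda_k=1\}$. The only result we quote beyond general topology is the KKM lemma.

**Lemma 2.1.** ([**10**].) *Let $A_1,\dots,A_n$ be closed subsets of $\Delta$. If for every $\lambda\in\Delta$ there is a $k$ with $\lambda_k>0$ and $\lambda\in A_k$, then $A_1\cap\dots\cap A_n\neq\emptyset$.*

**Lemma 2.2.** *Let $K=\prod_{i\in I}K_i$, where each $K_i\subset E_i$ is nonempty, compact and convex. For $i\in I$ and $y\in K_i$, let $U_i(y)$ be open in $K$. Suppose that, for all $i\in I$, $x\in K$ and finite $F\subset K_i$,*
$$x_i\in\operatorname{Co}F\quad\Longrightarrow\quad x\notin U_i(y)\ \text{ for some } y\in F.\tag{1}$$
*Then the sets $U_i(y)$ do not cover $K$.*

**Proof:** Otherwise, since $K$ is compact, finitely many sets $U_{i_1}(y_1),\dots,U_{i_n}(y_n)$ cover it. For $\lambda\in\Delta$ put
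$$s_i(\lambda)=\sum_{k:\,i_k=i}\lambda_k,\qquad m(\lambda)=\max_{i\in\{i_1,\dots,i_n\}}s_i(\lambda)>0.$$
Fix $a\in K$ and define
$$g(\lambda)_i=\Big(1-\frac{s_i(\lambda)}{m(\lambda)}\Big)a_i+\sum_{k:\,i_k=i}\frac{\lambda_k}{m(\lambda)}\,y_k\qquad(i\in I).$$
Each coordinate is a convex combination of points of $K_i$ with continuous coefficients. Hence $g:\Delta\to K$ is continuous, and the sets $A_k=\{\lambda:g(\lambda)\notin U_{i_k}(y_k)\}$ are closed.

Given $\lambda$, choose $i$ with $s_i(\lambda)=m(\lambda)$. The coefficient of $a_i$ vanishes, so $g(\lambda)_i\in\operatorname{Co}\{y_k:i_k=i,\ \lambda_k>0\}$. By (1), $\lambda\in A_k$ for some $k$ with $\lambda_k>0$. Lemma 2.1 now gives a $\lambda$ in every $A_k$. The point $g(\lambda)\in K$ lies in no member of the finite cover, a contradiction. ∎

## 3. Existence results

The following is [**15**, Theorem 3.1]. That paper assumes in addition that $I$ is countable, $E_i$ is locally convex, $X_i$ is metrisable, and $C_i(x)$ is closed and pointed.

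**Theorem 3.1.** *In the setting of Section 2, suppose that for every $i\in I$:*

(i) *$D_i$ is upper semicontinuous, with nonempty closed convex values and open lower sections;*

(ii) *$M_i$ is upper semicontinuous;*

(iii) *$T_i$ is upper semicontinuous with nonempty compact values, and $\eta_i$ is continuous in its second argument;*

(iv) *$T_i$ satisfies the generalised partial $L$-$\eta_i$-condition.*

*Then the system has a solution.*

**Proof:** *Step 1: each $D_i$ is constant.* For $y\in X_i$, the set $D_i^{-1}(y)$ is open. Its complement $\{x:D_i(x)\subset X_i\setminus\{y\}\}$ is also open, by upper semicontinuity. Since $X$ is convex, and hence connected, $D_i^{-1}(y)$ is empty or all of $X$. Thus $D_i$ has a constant value $K_i$, which is nonempty, compact and convex.

Put $K=\prod_iK_i$ and, for $y\in X_i$,
$$U_i(y)=\big\{x\in X:\langle v,\eta_i(y,x_i)\rangle\in N_i(x)\ \text{ for all } v\in T_i(x)\big\}.$$
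The solutions are exactly the points of $K$ lying in no $U_i(y)$ with $i\in I$ and $y\in K_i$. By Lemma 2.2, applied to the sets $U_i(y)\cap K$, it suffices to check (1) and openness.

*Step 2: condition (1) holds on $X$.* Let $x_i=\sum_j\alpha_jy_j$ be a convex combination. By (iv), some $v\in T_i(x)$ satisfies $\sum_j\alpha_j\langle v,\eta_i(y_j,x_i)\rangle\notin N_i(x)$. As $N_i(x)$ is convex, $\langle v,\eta_i(y_j,x_i)\rangle\notin N_i(x)$ for some $j$. Hence $x\notin U_i(y_j)$.

*Step 3: $U_i(y)$ is open.* The map $\Phi(x,v)=\langle v,\eta_i(y,x_i)\rangle$ is continuous on $X\times L(E_i,Y_i)$. Indeed,
$$\Phi(x',v')-\Phi(x,v)=\langle v'-v,\eta_i(y,x_i')\rangle+\langle v,\eta_i(y,x_i')-\eta_i(y,x_i)\rangle.$$
The first term tends to $0$ as $v'\to v$, uniformly in $x'$, because $\eta_i(y,X_i)$ is compact and so bounded. The second tends to $0$ as $x'\to x$.

Let $x\in U_i(y)$. The compact set $\Phi(\{x\}\times T_i(x))$ lies in the open set $N_i(x)$. Since topological vector spaces are regular, it has a closed neighbourhood $B\subset N_i(x)$. The tube lemma gives open sets $V\ni x$ and $W\supset T_i(x)$ with $\Phi(V\times W)\subset B$. By upper semicontinuity, all $x'\in V$ near $x$ satisfy $T_i(x')\subset W$ and $M_i(x')\subset Y_i\setminus B$. For such $x'$ we have $\Phi(\{x'\}\times T_i(x'))\subset B\subset N_i(x')$, that is, $x'\in U_i(y)$. ∎

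Hypothesis (iv) was used only in Step 2. The same proof therefore gives Peng's second theorem [**15**, Theorem 3.4].

**Corollary 3.2.** *Theorem 3.1 remains true if* (iv) *is replaced by the existence of a mapping $h_i:X_i\times X_i\to Y_i$ such that:*

(a) *for all $x\in X$ and $y\in X_i$, some $v\in T_i(x)$ satisfies $h_i(x_i,y)-\langle v,\eta_i(y,x_i)\rangle\in N_i(x)$;*

(b) *if $x\in X$, $F\subset X_i$ is finite and $x_i\in\operatorname{Co}F$, then $h_i(x_i,y)\notin N_i(x)$ for some $y\in F$.*

**Proof:** Since $N_i(x)+N_i(x)\subset N_i(x)$, condition (a) shows that $x\in U_i(y)$ implies $h_i(x_i,y)\in N_i(x)$. So (b) gives (1). ∎

The method also handles constraints that really vary. The reduction used for this is a standard one for quasi-equilibrium problems; compare [**2**].

**Corollary 3.3.** *Theorem 3.1 remains true if* (i) *is replaced by the following: $D_i$ has nonempty convex values and open lower sections, and $R_i=\{x\in X:x_i\in D_i(x)\}$ is closed.*

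**Proof:** Steps 2 and 3 do not use (i). Hence the sets
$$U_i'(y)=D_i^{-1}(y)\cap\big(U_i(y)\cup(X\setminus R_i)\big)\qquad(y\in X_i)$$
are open. Suppose that $x_i\in\operatorname{Co}F$ and $x\in U_i'(y)$ for all $y\in F$. Then $F\subset D_i(x)$, so $x\in R_i$. It follows that $x\in U_i(y)$ for all $y\in F$, contrary to Step 2. Thus the sets $U_i'(y)$ satisfy (1), and Lemma 2.2 with $K=X$ gives a point $\bar x$ in none of them. For each $y$ in the nonempty set $D_i(\bar x)$, this says that $\bar x\in R_i$ and $\bar x\notin U_i(y)$. So $\bar x$ is a solution. ∎

**Remark 3.1.** A tool of the strength of Lemma 2.1 is unavoidable, because Theorem 3.1 contains Brouwer's theorem. Let $f$ be a continuous self-map of a nonempty compact convex set $X\subset\mathbb R^d$. Take one index, $Y=\mathbb R$, $C(x)=[0,\infty)$, $D(x)=X$, $T(x)=\{x-f(x)\}$ and $\eta(y,x)=y-x$. Testing a solution $\bar x$ with $y=f(\bar x)$ gives $f(\bar x)=\bar x$.

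**Remark 3.2.** The topology of $L(E_i,Y_i)$ matters only through the continuity of $\Phi$. Our results therefore also hold for any topology that makes the pairing jointly continuous, which is the property Peng's proof takes from [**15**, Lemma 2.6].

As printed, the definition of the $\sigma$-topology in [**15**] refers to bounded subsets of $X$ rather than of $E$. We regard this as a misprint, since uniform convergence on $X$ alone would make the theorem false. To see this, take one index, $E=\ell^2$ with unit vectors $e_n$, $Y=\mathbb R$, $C(x)=[0,\infty)$ and
$$D(x)=X=\{z\in\ell^2:|z(n)|\leqslant2^{-n}\text{ for all }n\geqslant1\}.$$
The set $X$ is compact, convex and total in $E$. Uniform convergence on $X$ is given by the norm $\|v\|_X=\sum_n2^{-n}|v(n)|$.

Define $\psi:[-\frac12,\frac12]\to\ell^2$ by $\psi(t)=0$ for $t\leqslant0$, by $\psi(1/n)=ne_n$ for $n\geqslant2$, and by affine interpolation in between. It is $\|\cdot\|_X$-continuous because $n2^{-n}\to0$. With $w=(1/n)_{n\geqslant1}$ we have $\langle\psi(t),w\rangle=1$ for $t>0$. Put
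$$T(x)=\{2\psi(x(1))-e_1\},\qquad \eta(y,x)=(y(1)-x(1))\,w.$$
Then (i)–(iv) hold for this topology, the sum in Definition 2.1 being zero. But $\langle T(x),\eta(y,x)\rangle$ equals $y(1)-x(1)$ if $x(1)>0$, and $x(1)-y(1)$ if $x(1)\leqslant0$. It is negative for $y=-e_1/2$ in the first case and for $y=e_1/2$ in the second, so there is no solution.
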